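# The Exact Superlinear Order of Fixed-Depth Anderson Acceleration in a Weighted $\ell^1$ Norm from Graded Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson($m$) accelerates a fixed point iteration in $R^N$ by combining the last $m+1$ values of the map. We show that its order can exceed one at fixed depth, however large $N$ is, if the coefficients minimize an $\ell^1$ norm with a sufficiently large weight on $m$ components. Let $m$ divide $N$, and let the map be analytic, with first and second derivatives at the fixed point that satisfy explicit generic conditions. From most sufficiently close starting windows of a graded form, the iteration converges with no restart, safeguard, or assumption on the coefficients. Its order is exactly the root $\tau>1$ of $\tau^{N+N/m}=2+\tau^{-1}+\dots+\tau^{-m}$. A randomized start-up that stores $O(m)$ vectors produces such a window with probability tending to one as the initial guess tends to the solution. For $m\ge2$, $\tau$ exceeds the order per evaluation of the finite-difference Newton method. For the usual initialization we prove only a conditional result, with a lower order.

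**Key words.** Anderson acceleration, superlinear convergence, secant methods, induced dimension reduction

**AMS subject classification.** 65H10

## 1. Introduction.

Anderson acceleration [1] is a derivative-free method for the problem $u=G(u)$ in $R^N$. Write $F(u)=G(u)-u$. The method of depth $m\ge1$ keeps a *window* of $m+1$ consecutive iterates and proceeds as follows.

```
anderson(u_0, ..., u_m, G)
  for k = m, m+1, ... do
    Choose α_{k-m}, ..., α_k, with sum 1, to minimize ‖ Σ α_i F(u_i) ‖.
    u_{k+1} = Σ α_i G(u_i)
  end for
```

The usual initialization builds the first window from one point by steps of smaller depth.

Toth and Kelley [13] proved local r-linear convergence for smooth contractions, assuming bounded coefficients. They emphasized the case of small $m$ and large $N$, where the equivalence with GMRES [14] does not explain convergence. They also proposed computing the coefficients in $\ell^1$ or $\ell^\infty$ by linear programming.

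Later work in inner product norms bounds the gain in one step [4], improves the linear convergence factor [5, 6], and determines which contraction constants guarantee global convergence [11]. The general superlinear results known to us need storage comparable to a Jacobian. Examples are the method of [17] and Wolfe's secant method [16], which is the case $m=N$. The latter has r-order at least the positive root of $\tau^{N+1}=\tau^N+1$ if its iterates stay uniformly in general position [9, section 11.3].

We show that a change of norm can give superlinear convergence without more memory. Let $N=nm$ and use the norm
$$
\|v\|_W=W\sum_{i\le m}|v_i|+\sum_{i>m}|v_i|. \tag{1.1}
$$
Let $\tau$ be the unique root greater than one of
$$
\tau^{n(m+1)}=2+\tau^{-1}+\dots+\tau^{-m}. \tag{1.2}
$$
Our main result, Theorem 2.6, applies when $G$ is analytic and generic at the fixed point and $W$ exceeds an explicit threshold. It shows that the iteration has order exactly $\tau$ from most windows whose errors are small and graded in size. Contractivity is not needed, and boundedness of the coefficients is a conclusion. For $m=N$, (1.2) gives the secant order. For $m=1$ it reads $\tau^{2N+1}=2\tau+1$, and there is no restriction on $N$.

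Graded windows form a thin set. In section 3 we compute one from any nearby guess, with high probability and without knowledge of the Jacobian. We have not proved that the usual initialization leads to such a window. For that initialization we have only the conditional Theorem 2.2. All results concern exact arithmetic.

The starting point is that a minimizer of (1.1) can make the first $m$ components of the combined residual exactly zero. For linear problems, the iteration that always does this is the induced dimension reduction method of Wesseling and Sonneveld [15] and Sonneveld and van Gijzen [12], with constant relaxation parameter. Its finite termination is due to them. We express it through the observer canonical form of control theory [7]. Row selection and sketching have also been used to approximate Anderson's least squares problem [3, 8]. Our contribution is the analysis of the unrestarted nonlinear iteration. It compares that iteration with an explicit model on a closed set of large measure, a strategy borrowed from KAM theory [10].

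## 2. Convergence.

Let $u^*$ be a fixed point, $e_k=u_k-u^*$, and $L=m+1$. We write $|\cdot|$ for Euclidean and induced norms. A sequence has *order* $\tau$ if $\tau^{-k}\log|e_k|$ has a finite negative limit. It has *r-order at least* $\tau$ if the upper limit of this quantity is negative.

### 2.1. Annihilating steps.

Let $Y$ be the $m\times N$ matrix that extracts the first $m$ components. We call a step *annihilating* if
$$
\sum_{i=k-m}^k\alpha_i=1,\qquad \sum_{i=k-m}^k\alpha_i\,YF(u_i)=0. \tag{2.1}
$$

ASSUMPTION 2.1.

1. *$G$ is real analytic near $u^*$, and $I-M$ is nonsingular, where $M=G'(u^*)$.*
2. *$N=nm$, and the square matrix with block rows $Y,YM,\dots,YM^{n-1}$ is nonsingular.*

By the second part, there are $m\times m$ matrices $A_j$ with $YM^n=\sum_{j=0}^{n-1}A_jYM^{n-1-j}$. Put
$$
Y_0=Y,\qquad Y_{j+1}=Y_jM-A_jY .
$$
Then $Y_j=YM^j-\sum_{i<j}A_iYM^{j-1-i}$. Hence $Y_n=0$, and the matrix $T$ with block rows $Y_0,\dots,Y_{n-1}$ is nonsingular. We use the affine coordinates
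$$
z=(z^0,\dots,z^{n-1})=T(M-I)(u-u^*),\qquad z^j\in R^m,
$$
and write $z_k$ for the coordinates of $u_k$. Define
$$
x(z)=YF(u),\qquad \Phi^j(z)=z^j(G(u))-A_jx(z).
$$
With the convention $z^n=0$, Taylor's theorem gives
$$
x(z)=z^0+O(|z|^2),\qquad \Phi^j(z)=z^{j+1}+O(|z|^2). \tag{2.2}
$$

LEMMA 2.1. *An annihilating step satisfies $z_{k+1}=\sum_i\alpha_i\Phi(z_i)$.*

*Proof.* The coordinates are affine and the coefficients sum to one, so $z^j_{k+1}=\sum_i\alpha_iz^j(G(u_i))$. Subtract $A_j\sum_i\alpha_ix(z_i)=0$. □

Thus the method behaves as if it were applied to $\Phi$, whose Jacobian at the solution is nilpotent. A first consequence holds for any initialization.

THEOREM 2.2. *Let Assumption 2.1 hold. Suppose that every step $k\ge m$ is annihilating and satisfies $\sum_i|\alpha_i|\le M_\alpha$. Put $E_k=\max_{k-m\le i\le k}|z_i|$. If $E_m$ is sufficiently small, depending on $G$ and $M_\alpha$, then*
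$$
E_{k+nL}\le CE_k^2\qquad(k\ge m),
$$
*and the iteration converges with r-order at least $2^{1/(nL)}$.*

*Proof.* If $E_k$ is small, the next $nL$ iterates are $O(E_k)$. Among them, those with index greater than $k+(s-1)L$ have their last $s$ blocks of size $O(E_k^2)$. This follows by induction on $s$ from Lemma 2.1 and (2.2). The case $s=n$ covers the window ending at $k+nL$. If $E_m$ is small enough, the estimate can be repeated indefinitely. □

The rest of this section removes both hypotheses on the steps, for graded windows, and finds the true order.

### 2.2. A model iteration.

Let $Q(\xi)$ be the quadratic part of $\Phi^{n-1}(\xi,0,\dots,0)$. Since $Y_{n-1}(M-I)-A_{n-1}Y=-Y_{n-1}$,
$$
Q(\xi)=-\tfrac12Y_{n-1}G''(u^*)(e_\xi,e_\xi),\qquad e_\xi=(M-I)^{-1}T^{-1}(\xi,0,\dots,0).
$$
Let $V=\{v:Y_1v=\dots=Y_{n-1}v=0\}$. The map $Y$ is injective on $V$, so
$$
W_0=\max_{0\ne v\in V}\ \frac{\sum_{i>m}|v_i|}{\sum_{i\le m}|v_i|}
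$$
is finite.

ASSUMPTION 2.2. *The only zero of $Q$ in $\mathbb C^m$ is the origin, and $W>W_0$.*

For fixed $M$, the map $Q$ ranges over all homogeneous quadratic maps of $R^m$ as $G''(u^*)$ varies. The condition on $Q$ says that its resultant is nonzero. Our conditions on $(M,G''(u^*))$ therefore hold outside a proper algebraic set.

The threshold $W_0$ is continuous in $M$. It vanishes when the only nonzero blocks of $M$ are its first block column and nonzero multiples of $I$ on the block superdiagonal. Hence the unweighted $\ell^1$ norm is admissible for an open set of Jacobians that includes $\ell^1$ contractions.

A homogeneous polynomial map of $\mathbb C^m$ with no nontrivial zero is finite and surjective, and its Jacobian determinant is not identically zero. Also, $|Q(\xi)|$ is comparable to $|\xi|^2$ on $\mathbb C^m$.

Our model keeps only the contribution of the oldest iterate. Put $\Psi(z)=(z^1,\dots,z^{n-1},Q(z^0))$ and
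$$
Z_{k+1}=a_k\Psi(Z_{k-m}),\qquad
a_k=(-1)^m\frac{\det[Z^0_{k-m+1},\dots,Z^0_k]}{\det[Z^0_{k-m},\dots,Z^0_{k-1}]}. \tag{2.3}
$$
The initial data are $Z_i=X_i$ for $0\le i\le m$, where $X=(X_i^j)\in R^{LN}$. Define unit vectors by
$$
\xi_{i+jL}=X_i^j/|X_i^j|,\qquad \xi_{t+nL}=Q(\xi_t)/|Q(\xi_t)|,
$$
and put
$$
D_t=|\det[\xi_t,\dots,\xi_{t+m-1}]|,\qquad J_t=|\det Q'(\xi_t)|.
$$
If all $D_t$ are positive, induction shows that (2.3) is well defined, that $Z_k^j$ is a nonzero multiple of $\xi_{k+jL}$, and that
$$
|a_k|=\frac{D_{k-m+1}}{D_{k-m}}\,\frac{|Z_k^0|}{|Z^0_{k-m}|}. \tag{2.4}
$$

By (1.2) we can fix $\theta$ with $2^{1/(nL)}<\theta<\tau$. This gap will allow convergence to outrun the loss of general position. For $B\ge1$ define the compact set
$$
\Omega_B=\{X:\ B^{-1}\le|X_i^j|\le B\ \text{for all } i,j,\quad \min(D_t,J_t)\ge e^{-B\theta^t}\ \text{for all } t\ge0\}.
$$
In the rest of this section, positive constants $C,c$ may depend on $G,m,W,\theta,B$. They do not depend on the time index, on $X\in\Omega_B$, or on the parameter $\varepsilon$ introduced below.

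LEMMA 2.3. *Let Assumptions 2.1 and 2.2 hold. Almost every $X$ belongs to some $\Omega_B$. For $X\in\Omega_B$ we have $\big|\log|Z_k^j|\big|\le C\tau^k$, and $\tau^{-k}\log|Z_k^0|$ converges.*

*Proof.* Let $P\neq0$ be a real polynomial of degree at most $d$ in $s$ variables, and let $K=[-1,1]^s$. The inequality of Brudnyi and Ganzburg [2] states that
$$
\max_K|P|\le\Big(\frac{4s\operatorname{vol}K}{\operatorname{vol}E}\Big)^d\sup_E|P|
$$
for measurable $E\subset K$ of positive volume. Let $\|P\|$ be the maximum of $|P|$ on the complex unit polydisc. Bernstein's growth inequality in each variable gives $\|P\|\le(1+\sqrt2)^{sd}\max_K|P|$. Consequently
$$
\operatorname{vol}\{X\in K:|P(X)|\le\lambda^d\|P\|\}\le C_s\lambda. \tag{2.5}
$$

For $t=i+jL+rnL$, with $0\le i\le m$ and $0\le j<n$, let $P_t(X)$ be the $r$th iterate of $Q$ at $X_i^j$. Then $\xi_t=P_t/|P_t|$. Put $\delta_t=2^{t/(nL)}$. On $K$ we have $|P_t|\le e^{C\delta_t}$. By surjectivity and the lower bound on $|Q|$, the image of the complex unit polydisc under $P_t$ contains the ball of radius $e^{-C\delta_t}$ about zero.

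The vectors $P_t,\dots,P_{t+m-1}$ depend on different blocks of $X$. Therefore the polynomials
$$
\det[P_t,\dots,P_{t+m-1}]\quad\text{and}\quad\det Q'(P_t)
$$
have degree at most $C\delta_t$ and norm at least $e^{-C\delta_t}$. Apply (2.5) with $\lambda=t^{-2}$ and use the Borel–Cantelli lemma. For almost every $X\in K$, no $D_t$ or $J_t$ vanishes, and both are at least $e^{-C\delta_t\log t}$ for large $t$. Since $\delta_t\log t=O(\theta^t)$, and since $D_t$ and $J_t$ are invariant under scaling of $X$, the first assertion follows.

Now let $X\in\Omega_B$. Put $y_t^j=\log|Z_t^j|$ for $j<n$, $y_t=y_t^0$, and $y_t^n=2y_t$. By (2.3) and (2.4),
$$
y^{j-1}_{t+L}=y^j_t+y_{t+m}-y_t+O(\theta^t),\qquad 1\le j\le n .
$$
Applying this $j$ times gives
$$
y_t^j=y_t+\sum_{l=1}^j(y_{t+lL}-y_{t+lL-1})+O(\theta^t). \tag{2.6}
$$
Take $j=n$ and add the equations with indices $t,\dots,t+m$. The sum telescopes to
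$$
y_{t+m+nL}=2y_{t+m}+y_{t+m-1}+\dots+y_t+O(\theta^t).
$$
The characteristic equation is (1.2), that is,
$$
1=2\lambda^{-nL}+\lambda^{-nL-1}+\dots+\lambda^{-nL-m}.
$$
Its root $\tau$ is simple. By the triangle inequality and its equality case, every other root has smaller modulus. Since $\theta<\tau$, the sequence $\tau^{-t}y_t$ converges and is bounded uniformly on $\Omega_B$. Equation (2.6) bounds the other blocks. □

Define the exponents
$$
b_j=1+(1-\tau^{-1})\sum_{l=1}^j\tau^{lL},\qquad 0\le j\le n .
$$
Summing the geometric series and using (1.2), we find
$$
1=b_0<b_1<\dots<b_n=2,\qquad \tau^Lb_{j-1}=\tau^m-1+b_j. \tag{2.7}
$$
It follows that, for $0<\varepsilon<1$, the sequence
$$
\bar z_k^j=\varepsilon^{\tau^kb_j}Z_k^j \tag{2.8}
$$
also solves (2.3). We call its first window, with blocks $\varepsilon^{\tau^ib_j}X_i^j$, the *graded window with data $(X,\varepsilon)$*.

### 2.3. Comparison with the model.

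Let Assumptions 2.1 and 2.2 hold, and fix $B$. For $X\in\Omega_B$, describe a window at time $k$ by its relative deviation $h$ from (2.8):
$$
z_i^j=\bar z_i^j+|\bar z_i^j|\,h_i^j,\qquad k-m\le i\le k. \tag{2.9}
$$
Let $f_k$ be the model step and $g_k$ the annihilating step, as maps from these coordinates at time $k$ to those at time $k+1$. Then $f_k(0)=0$.

LEMMA 2.4. *There are $C_0,c_0>0$ such that the following holds for all sufficiently small $\varepsilon$, all $X\in\Omega_B$, and all $k\ge m$. Put $r_k=e^{-C_0\theta^k}$ and $\eta_k=\varepsilon^{c_0\tau^k}$. The maps $f_k$ and $g_k$ are holomorphic for complex $|h|<r_k$, and there*
$$
|f_k|\le r_k^{-1},\qquad |f_k'(0)^{-1}|\le r_k^{-1},\qquad |g_k-f_k|\le\eta_k. \tag{2.10}
$$
*For real $h$ in this ball, the annihilating coefficients are the unique minimizer in the norm (1.1), and they lie within $\eta_k$ of $(0,\dots,0,1)$.*

*Proof.* For large $C_0$, the determinants in (2.3) stay within a factor of two of their central values, in modulus, throughout the ball. Hence $f_k$ is holomorphic and bounded by $C$, and Cauchy's estimate gives $|f_k'(0)|\le e^{C\theta^k}$.

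The map $f_k$ copies the $m$ retained iterates. Its Jacobian determinant is therefore, up to sign, that of the new iterate with respect to the oldest. For $1\le j<n$, new block $j-1$ depends on the oldest iterate only through blocks $0$ and $j$, and its derivative with respect to block $j$ is $\pm I$. The last new block depends on the oldest iterate only through block $0$.

Put $\xi=\bar z^0_{k-m}/|\bar z^0_{k-m}|$, and let $\lambda$ be the linear functional $\det[\,\cdot\,,\bar z^0_{k-m+1},\dots,\bar z^0_{k-1}]$. Since $Q'(\xi)\xi=2Q(\xi)$, the derivative of the last block is
$$
\pm\frac1{|Q(\xi)|}\Big(Q'(\xi)-\frac{Q(\xi)\lambda}{\lambda(\xi)}\Big)
=\pm\frac{Q'(\xi)}{|Q(\xi)|}\Big(I-\frac{\xi\lambda}{2\lambda(\xi)}\Big).
$$
Thus $|\det f_k'(0)|=J_{k-m}/(2|Q(\xi)|^m)$. Cramer's rule gives $|f_k'(0)^{-1}|\le e^{C\theta^k}$. Increasing $C_0$ proves the first two bounds in (2.10).

Call a quantity *negligible* if it is bounded by $e^{C\tau^k}\varepsilon^{c\tau^k}$. Multiplication by $e^{C\theta^k}$ preserves this property. By Lemma 2.3, on the ball,
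$$
|z_i^0|=\varepsilon^{\tau^i}e^{O(\tau^k)},\qquad
|\Psi^{j-1}(z_i)|=\varepsilon^{\tau^ib_j}e^{O(\tau^k)}\quad(1\le j\le n). \tag{2.11}
$$
In addition to (2.2) we have
$$
\Phi^{n-1}(z)-Q(z^0)=O\Big(|z|\sum_{j\ge1}|z^j|+|z|^3\Big).
$$
Together with (2.7), these estimates show that $x(z_i)$ equals $z_i^0$, and each block of $\Phi(z_i)$ equals that of $\Psi(z_i)$, up to negligible relative errors.

Solve $x(z_k)+\sum_{i<k}\beta_ix(z_i)=0$ by Cramer's rule, and put $\beta_k=1$. Then
$$
|\beta_i|\le e^{C\theta^k}|z_k^0|/|z_i^0|,
$$
which is negligible for $i<k$. Moreover, $\beta_{k-m}$ equals the coefficient $a_k$ of (2.3), evaluated at the present window, up to a negligible relative error. Hence (2.1) has the unique solution $\alpha_i=\beta_i/\sum_l\beta_l$, and it is holomorphic in $h$. For $i>k-m$, (2.4) and (2.11) give
$$
\frac{|\alpha_i\Phi^{j-1}(z_i)|}{|a_k\Psi^{j-1}(z_{k-m})|}
\le e^{C\tau^k}\varepsilon^{(b_j-1)(\tau^i-\tau^{k-m})}.
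$$
This is negligible, so $g_k-f_k$ is negligible by Lemma 2.1. For small $c_0$ and $\varepsilon$, all these negligible quantities are at most $\eta_k$.

It remains to identify the minimizer. For $i<k$, the vector $(F(u_i)-F(u_k))/|z_i^0|$ differs negligibly from $T^{-1}(z_i^0/|z_i^0|,0,\dots,0)$. The latter vectors form a basis of $V$ with smallest singular value at least $e^{-C\theta^k}$. Thus a nonzero feasible change in $\alpha$ changes the combined residual by a vector $d\ne0$ whose angle with $V$ is negligible. Since $W>W_0$, for small $\varepsilon$ we have
$$
W\sum_{i\le m}|d_i|>\sum_{i>m}|d_i|.
$$
The combined residual $v$ of the annihilating step has $Yv=0$. The triangle inequality now gives $\|v+d\|_W>\|v\|_W$. □

Small early errors may grow, so the true and model sequences with the same initial window need not stay close. We therefore correct the initial window.

LEMMA 2.5. *For sufficiently small $\varepsilon$ and every $X\in\Omega_B$, there are real vectors $p_k$, $k\ge m$, with*
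$$
p_{k+1}=g_k(p_k),\qquad |p_k|\le\eta_k^{1/2}. \tag{2.12}
$$
*Define $\Gamma(X)_i^j=X_i^j+|X_i^j|(p_m)_i^j$. The supremum and the Lipschitz constant of $\Gamma-\mathrm{id}$ on $\Omega_B$ tend to zero with $\varepsilon$.*

*Proof.* Since $1<\theta<\tau$, for fixed $C,\gamma>0$,
$$
\sum_{k\ge m}e^{C\theta^k}\eta_k^\gamma\to0\qquad(\varepsilon\to0). \tag{2.13}
$$
Also, a product of factors $e^{C\theta^i}$ over $i\le k$ is at most $e^{C'\theta^k}$.

For $|h|\le r_k/2$, Cauchy's estimates give $|f_k'|+|f_k''|\le Cr_k^{-3}$ and $|g_k'-f_k'|\le C\eta_k/r_k$. Here $C$ depends only on the dimension. Put $\rho_k=r_k^5$. After increasing $C_0$ and reducing $\varepsilon$, we have $|g_k'-f_k'(0)|\le r_k/2$ on the ball of radius $\rho_k$. On that ball,
$$
|g_k(p)-g_k(p')|\ge\tfrac12r_k|p-p'|. \tag{2.14}
$$
By the contraction mapping theorem, the image of the real ball contains the real ball of radius $r_k\rho_k/2$ about $g_k(0)$.

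Consequently, every real $p_{k+1}$ with $|p_{k+1}|\le\eta_{k+1}^{1/2}$ has a preimage satisfying
$$
|p_k|\le2r_k^{-1}(\eta_k+\eta_k^{\tau/2})\le\eta_k^{1/2}.
$$
Solve backward from zero at later and later times, and take a diagonal subsequence. This proves (2.12) and the assertion about the supremum.

Let $X'\ne X$ be another point of $\Omega_B$. In the coordinates (2.9) belonging to $X$, let $h_k$ describe the model sequence of $X'$, and let $p_k'$ describe its corrected sequence. Put $d_k=p_k'-p_k-h_k$. Up to blockwise factors between $B^{-1}$ and $B$, the vector $h_m$ is $X'-X$, and $d_m$ is the corresponding increment of $\Gamma-\mathrm{id}$. We must show that $|d_m|=o(1)|h_m|$, uniformly in $X,X'$.

Let $k^*\le\infty$ be the first index with $|h_k|>\rho_k/2$. For $k\le k^*$, the bounds on the model derivatives give
$$
|h_k|\le C,\qquad |h_k|\le e^{C\theta^k}|h_m|. \tag{2.15}
$$
The block sizes for $X'$ are at most $1+|h_k|$ times those for $X$. Hence $|d_k|\le C\eta_k^{1/2}$ for $k\le k^*$.

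For $k<k^*$, both $p_k'$ and $p_k+h_k$ lie in the ball of radius $\rho_k$, and
$$
g_k(p_k')-g_k(p_k+h_k)=d_{k+1}+\int_0^1\big[f_k'(sh_k)-g_k'(p_k+sh_k)\big]h_k\,ds .
$$
By (2.12), (2.14), and (2.15),
$$
|d_k|\le2r_k^{-1}|d_{k+1}|+e^{C\theta^k}\eta_k^{1/2}|h_m|.
$$
Iterating up to a finite index $l\le k^*$ yields
$$
|d_m|\le e^{C\theta^l}\eta_l^{1/2}+|h_m|\sum_{k\ge m}e^{C\theta^k}\eta_k^{1/2}.
$$
If $k^*=\infty$, let $l\to\infty$. Otherwise take $l=k^*$. Then (2.15) implies $|h_m|\ge e^{-C\theta^l}$, so the first term can be absorbed in the sum by increasing $C$. In both cases (2.13) finishes the proof. □

### 2.4. The order of convergence.

Let $\mathcal S_\varepsilon$ be the set of $X$ for which Anderson($m$) in the norm (1.1), started from the graded window with data $(X,\varepsilon)$, has the following properties.

1. Every minimization has a unique solution, every step is annihilating, and the coefficients tend to $(0,\dots,0,1)$.
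2. $|F(u_k)|\le\varepsilon^{\tau^k/2}$ for all $k\ge0$.
3. The iterates converge to $u^*$ with order $\tau$.

THEOREM 2.6. *Let Assumptions 2.1 and 2.2 hold. For every bounded set $E\subset R^{LN}$, the outer measure of $E\setminus\mathcal S_\varepsilon$ tends to zero as $\varepsilon\to0$. If $m=1$, every compact set of vectors $X$ with no zero entry lies in $\mathcal S_\varepsilon$ for all sufficiently small $\varepsilon$.*

*Proof.* Fix $B$ and let $X\in\Omega_B$. For small $\varepsilon$, Lemmas 2.4 and 2.5 show that the Anderson sequence with data $(\Gamma(X),\varepsilon)$ is the sequence (2.12). It therefore has the first property. By (2.8) and (2.11),
$$
\log|e_k|=\tau^k\log\varepsilon+\log|Z_k^0|+O(1).
$$
Lemma 2.3 now gives the other two properties for small $\varepsilon$, uniformly on $\Omega_B$. Thus $\Gamma(\Omega_B)\subset\mathcal S_\varepsilon$.

By Lemma 2.5, $\Gamma$ is injective and its inverse has Lipschitz constant at most $1+o(1)$. Hence
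$$
\operatorname{vol}\Gamma(\Omega_B)\ge(1-o(1))\operatorname{vol}\Omega_B .
$$
Both $\Omega_B$ and $\Gamma(\Omega_B)$ lie in a neighborhood of $\Omega_B$ of radius $o(1)$. Since $\Omega_B$ is compact, the volume of this neighborhood tends to $\operatorname{vol}\Omega_B$. It follows that $\operatorname{vol}(\Omega_B\setminus\Gamma(\Omega_B))\to0$. The sets $\Omega_B$ increase to a set of full measure, which proves the first assertion.

If $m=1$, then $D_t=1$ and $J_t$ is a positive constant. For large $B$, the set $\Omega_B$ is therefore defined by $B^{-1}\le|X_i^j|\le B$ alone. Construct $\Gamma$ on $\Omega_{2B}$. For $X'\in\Omega_B$ and small $\varepsilon$, the map $X\mapsto X'+X-\Gamma(X)$ is a contraction of the closed ball of radius $1/(2B)$ about $X'$ into itself. Its fixed point satisfies $\Gamma(X)=X'$. Hence $\Omega_B\subset\Gamma(\Omega_{2B})\subset\mathcal S_\varepsilon$. □

## 3. Initialization and cost.

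### 3.1. Computing a graded window.

The coordinates $z$ are unknown in a computation, but a short preliminary run supplies the directions we need. Given a guess $\bar u$ with $0<\sigma=|F(\bar u)|<1$, proceed as follows.

1. Set $w_i=\bar u+\sigma\nu_i$ for $0\le i\le m$, with independent standard Gaussian vectors $\nu_i$.
2. Compute $w_{m+1},\dots,w_{nL}$ by annihilating steps, solving (2.1) directly.
3. Put $\varepsilon=\sigma^{1/(2\tau^m)}$. With further independent standard Gaussian scalars $\gamma_{ijl}$, set
$$
u_i=w_{nL}+\frac1\sigma\sum_{j=0}^{n-1}\varepsilon^{\tau^ib_j}\sum_{l=0}^m\gamma_{ijl}\big(w_{(n-1-j)L+l}-w_{nL}\big),\qquad 0\le i\le m. \tag{3.1}
$$

This takes $nL+1$ evaluations. The sums can be accumulated during the run, with the multiples of $w_{nL}$ added at the end. Thus $O(m)$ stored vectors suffice.

THEOREM 3.1. *Let Assumptions 2.1 and 2.2 hold. With probability tending to one as $\bar u\to u^*$, the window (3.1) is well defined and has data $(X,\varepsilon)$ with $X\in\mathcal S_\varepsilon$. In that event, Anderson($m$) in the norm (1.1) converges from it with order $\tau$.*

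*Proof.* The vectors $z(w_i)/\sigma$, $i\le m$, are Gaussian, with bounded means and a fixed nonsingular covariance. As $\sigma\to0$, the scaled preliminary iteration reduces to
$$
\sum_i\alpha_i=1,\qquad \sum_i\alpha_i\zeta_i^0=0,\qquad
\zeta_{k+1}^{j-1}=\sum_i\alpha_i\zeta_i^j,\qquad \zeta_i^n=0. \tag{3.2}
$$
Call its initial window *regular* if two conditions hold. First, for $m\le k<nL$, the system for $\alpha$ is nonsingular and $\alpha_{k-m}\ne0$. Second, $\zeta_0^{n-1},\dots,\zeta_m^{n-1}$ span $R^m$.

Regular windows form an open set of full measure. Indeed, each condition holds outside a proper algebraic set as soon as it holds at one point. This is clear for the second condition.

For the first, prescribe $\zeta_t^0=(t+1,(t+1)^2,\dots,(t+1)^m)$ for $t<nL$, and $\zeta^0_{nL}=0$. Vandermonde determinants show that the resulting coefficients are unique and nonzero. For $j=1,\dots,n-1$ in turn, set $\zeta_t^j=0$ for $t\ge(n-j)L$. Determine the earlier $\zeta_t^j$, in decreasing order of $t$, from the third equation in (3.2) with $k=t+m$. This is possible because $\alpha_t\ne0$, and it produces the required solution of (3.2).

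For any regular window, induction gives
$$
\zeta_t^j=0\qquad\text{for }(n-j)L\le t\le nL. \tag{3.3}
$$
Let $\Pi_j$ be the $m\times L$ matrix with columns $\zeta^j_{(n-1-j)L+l}$, $0\le l\le m$. By (3.2) and (3.3), $\Pi_{j-1}$ equals $\Pi_j$ times a triangular matrix whose diagonal entries are coefficients $\alpha_{k-m}$. Since $\Pi_{n-1}$ has rank $m$, so does every $\Pi_j$.

Given $\delta>0$, choose a compact set of regular windows that contains the scaled initial window with probability at least $1-\delta$, uniformly for $\bar u$ near $u^*$. On this set, for small $\sigma$, the preliminary run is well defined and $z(w_t)/\sigma=\zeta_t+O(\sigma)$ uniformly.

Condition on such a run, and put $X_i^j=\varepsilon^{-\tau^ib_j}z^j(u_i)$. Since $b_j<2$ for $j<n$, we have $\sigma=o(\varepsilon^{\tau^ib_j})$. By (2.7), (3.1), and (3.3), $X_i^j$ equals $\Pi_j(\gamma_{ijl})_{l=0}^m$ plus an affine function of the $\gamma$'s whose coefficients are uniformly $o(1)$.

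The conditional distribution of $X$ is therefore Gaussian, with density at most $C_\delta e^{-|X|^2/C_\delta}$. By Theorem 2.6, the conditional probability of $X\notin\mathcal S_\varepsilon$ tends uniformly to zero. Since $\delta$ was arbitrary, the result follows. □

For a contraction, a good initial guess is unnecessary. Call the start-up followed by Anderson($m$) an *attempt*. Stop if $\sigma=0$. Abandon the attempt if $\sigma\ge1$, if a start-up system is singular, or if $|F(u_k)|>\varepsilon^{\tau^k/2}$ for some $k$. In that case replace $\bar u$ by $G(\bar u)$ and try again with new random numbers.

COROLLARY 3.2. *Let Assumptions 2.1 and 2.2 hold, and let $G$ be a contraction on $R^N$ in some norm. From every initial guess, almost surely, only finitely many attempts are abandoned. The procedure either stops at $u^*$, or its last attempt converges with r-order at least $\tau$.*

*Proof.* The successive guesses tend to $u^*$. By Theorem 3.1, the conditional probability of abandoning an attempt is eventually less than $1/2$. An attempt that is never abandoned satisfies $|F(u_k)|\le\varepsilon^{\tau^k/2}$ for all $k$, and contractivity gives $|e_k|\le C|F(u_k)|$. □

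### 3.2. Comparison with Newton's method.

Anderson($m$) uses one evaluation per step. Newton's method with a full finite-difference Jacobian uses $N+1$ evaluations for each quadratic step, so its order per evaluation is $\mu=2^{1/(N+1)}$. For $m\ge2$,
$$
\mu^{nL}<2^{3/2}<2+2^{-1/3}+2^{-2/3}\le2+\mu^{-1}+\dots+\mu^{-m}.
$$
Hence $\tau>\mu$ whenever $m\ge2$ divides $N$, although Anderson($m$) stores only $O(m)$ vectors.

For fixed $m$, (1.2) also gives
$$
\tau^N\to(m+2)^{m/(m+1)}\qquad(N\to\infty).
$$
For large $N$, each $N$ evaluations thus multiply the number of correct digits asymptotically by about $1.73$, $2.52$, and $3.34$ at depths one, two, and three. The corresponding factor for Newton's method is two.

## 4. Conclusions.

For generic analytic problems, with $m$ dividing $N$, Anderson($m$) in a suitably weighted $\ell^1$ norm has the exact order (1.2) from most small graded windows. Such windows can be computed with high probability using $O(m)$ stored vectors. The corners of the norm impose a fixed linear constraint on the combined residual, and that constraint makes the effective Jacobian nilpotent.

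We do not know whether the usual initialization typically reaches the same regime. The effect of rounding errors, which may be substantial when $N/m$ is large, also remains to be analyzed.
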